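# Helly-type theorems for the compound quantum multiple-access channel with one classical and one quantum sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a compound quantum multiple-access channel (QMAC) can be much smaller than the intersection of the regions of its members. We ask how much of it is guaranteed by the regions of its small subsets. If every $k$ out of $N$ finite-dimensional channels admit a classical rate $R_1$ together with a quantum rate $R_2$, we show that all $N$ admit the pair $\big(\frac kN R_1,\frac{k(k-1)}{N(N-1)}R_2\big)$. For each $N$ and $k$, one example attains both factors. It follows that a closed, possibly infinite, set of channels has positive quantum capacity if and only if every pair of its members does.

For classical single-sender compound channels, Helly's theorem removes any loss once $k$ reaches the size of the input alphabet. Here, in contrast, each of the two factors remains optimal, for all $N$ and $k$, among channels whose two inputs and output each have dimension at most three. For arbitrary sets in fixed dimension, the quantum capacity is at least a constant times a power of the worst pair capacity. The exponent must grow at least linearly with the input dimension of the classical sender. All converses allow codewords entangled over arbitrarily many channel uses.

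## 1 Introduction

Two parties who share a line to a common receiver seldom know its noise exactly. Calibration leaves them with a set of candidate channels, and their code has to work for each candidate. The compound memoryless QMAC models this situation. Boche, Janßen and Saeedinaeeni [1] treated the case in which sender $A$ transmits classical messages and sender $B$ transmits quantum information. They described the capacity region by a multi-letter formula, extending the result of Yard, Hayden and Devetak [2] for a known channel.

It is pointed out in [1] that this region is usually smaller than the intersection of the regions of the individual candidates. For the quantum sender the loss can be total. Suppose that an input bit of $A$ opens or closes a qubit line of $B$, and that the senders do not know which value opens it. Either candidate carries one qubit per use. A code for both would clone its input, so the compound quantum capacity is zero.

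This obstruction involves two candidates. We ask whether there are obstructions that need more and, in general, *how much of the capacity region is guaranteed when any $k$ candidates can be served together*. The formula of [1] requires one input that is good for all candidates. Time sharing alone does not supply it, because an input with positive coherent information for some candidates may have negative coherent information for the others.

For a classical single-sender compound channel with input alphabet $\mathcal X$, the question has a short answer. The capacity is $\max_p\inf_W I(p,W)$ [3], and the sets $\{p:I(p,W)\ge R\}$ are compact and convex. By Helly's theorem, a rate that is achievable for every $|\mathcal X|$ candidates is achievable for all of them.

For the compound QMAC we determine the optimal guarantee. In passing from $k$ to $N$ candidates, the classical sender keeps the fraction $k/N$ of its rate and the quantum sender keeps the fraction $k(k-1)/(N(N-1))$. In particular, for closed sets every obstruction to a positive quantum rate is already present in a pair.

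Neither fraction improves when the systems are restricted to qubits and qutrits. Hence there is no Helly number depending only on the dimensions, even if a constant loss of rate is tolerated. For infinite sets, a polynomial relation between pair capacity and compound capacity remains, and its degree must grow with the dimension.

**Outline.** Section 2 fixes notation. Section 3 defines the model and states the results. Section 4 develops bounds on coherent information that remain valid when the classical sender uses entangled codewords. Section 5.1 contains the code construction, and Section 5.2 the matching examples. Standard auxiliary results are collected in Appendix A. Appendix B treats noiseless channels.

**Related work.** The quantum capacity of single-sender compound channels was determined in [4, 5], again by a multi-letter formula. Even for a known channel, this quantity has recently been shown to be uncomputable [6]. Our inequalities compare such capacities without evaluating them.

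The closest earlier results concern channels that erase a fixed set of subsystems. Quantum secret sharing is possible exactly when no two authorized sets are disjoint [7, 8, 9]. Hayden and May [10], and later Hayden, Nezami, Salton and Sanders [11], use codes with one share for each pair of decoders. Sun and Jafar [12] treat such storage problems as compound channels. They bound the rate by the overlap of two decoding sets, and they determine the storage capacity when there is one share for every $k$ decoders.

Iterating our Proposition 11 produces a code for that same structure, and we claim no novelty for the erasure codes or for the overlap bound. What is new, to our knowledge, is the sharp comparison for arbitrary noisy channels with two senders, its extension to infinite sets, and above all the converses in bounded dimension. In bounded dimension there are only boundedly many subsystems to erase, so those converses need a different mechanism.

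In our examples one sender acts as a passive helper for the other, in the sense of Karumanchi, Mancini, Winter and Yang [13]. Lemma 10 adapts the technique of removing correlations by conditioning on a random subset [14, 15], which Brandão and Harrow [16] applied to measured quantum states.

## 2 Notation and conventions

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The operators and the states on $\mathcal H$ form the sets $\mathcal L(\mathcal H)$ and $\mathcal S(\mathcal H)$. The set of channels, that is, completely positive trace-preserving maps, from $\mathcal H$ to $\mathcal K$ is $\mathcal C(\mathcal H,\mathcal K)$. An *effect* is an operator $0\le E\le\mathbb 1$.

We write $F$ for the squared fidelity, $\Phi$ for a maximally entangled state, and $\|\cdot\|_\diamond$ for the diamond norm. The von Neumann and Shannon entropies are $S$ and $H$. The mutual information is $I(\cdot\,;\cdot)$, and the coherent information is $I_c(B'\rangle C,\rho)=S(\rho_C)-S(\rho_{B'C})$. The letter $B'$ always denotes the reference system of the quantum sender.

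## 3 Basic definitions and main results

### 3.1 Compound QMAC

A compound QMAC is a nonempty set $\mathfrak M\subset\mathcal C(\mathcal H_A\otimes\mathcal H_B,\mathcal H_C)$. The three dimensions are $d_A,d_B,d_C$. A block of $n$ uses is governed by $\mathcal M^{\otimes n}$ for an unknown $\mathcal M\in\mathfrak M$. We use the entanglement transmission codes of [1].

**Definition.** An $(n,M_1,M_2)$-*code* consists of states $V(m)\in\mathcal S(\mathcal H_A^{\otimes n})$ for $m\in[M_1]$, an encoder $\mathcal E\in\mathcal C(\mathbb C^{M_2},\mathcal H_B^{\otimes n})$, and a decoder $\mathcal D\in\mathcal C(\mathcal H_C^{\otimes n},\mathbb C^{M_1}\otimes\mathbb C^{M_2})$. Its *performance* on $\mathcal M$ is
$$\frac1{M_1}\sum_m F\Big(|m\rangle\langle m|\otimes\Phi,\ (\mathrm{id}_{B'}\otimes\mathcal D\circ\mathcal M^{\otimes n})\big(V(m)\otimes(\mathrm{id}_{B'}\otimes\mathcal E)(\Phi)\big)\Big).$$
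A pair $(R_1,R_2)$ of nonnegative numbers is *achievable* if there are codes with $\liminf_n\frac1n\log M_a\ge R_a$ for $a=1,2$ whose performance tends to one uniformly on $\mathfrak M$. The achievable pairs form the *capacity region* $CQ(\mathfrak M)$.

The region is compact and convex, and it is closed under lowering either rate. The capacities of the two senders are
$$\mathsf C(\mathfrak M)=\max\{R:(R,0)\in CQ(\mathfrak M)\},\qquad \mathsf Q(\mathfrak M)=\max\{R:(0,R)\in CQ(\mathfrak M)\}.$$
We write $\mathsf C_k(\mathfrak M)$ and $\mathsf Q_k(\mathfrak M)$ for their infima over the nonempty subsets of $\mathfrak M$ with at most $k$ members.

Given a distribution $p$ on a finite set, states $V(x)$ on $\mathcal H_A^{\otimes n}$ and a pure state $\Psi$ on $B'B^n$, put
$$\omega_{\mathcal M}=\sum_xp(x)\,|x\rangle\langle x|\otimes(\mathrm{id}_{B'}\otimes\mathcal M^{\otimes n})(V(x)\otimes\Psi).$$
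We rely on the following result.

**Theorem 1** ([1], main theorem and Section 5.2). *The region $CQ(\mathfrak M)$ is the closure of the set of nonnegative pairs $(R_1,R_2)$ for which there are $n,p,V,\Psi$ with*
$$nR_1\le I(X;C^n,\omega_{\mathcal M}),\qquad nR_2\le I_c(B'\rangle C^nX,\omega_{\mathcal M})\qquad\text{for all }\mathcal M\in\mathfrak M.$$
*The region is unchanged if the decoder is allowed to depend on $\mathcal M$.*

### 3.2 Main results

**Theorem 2.** *Let $N\ge2$ and $1\le k\le N$. Let $\mathfrak M=\mathfrak M_1\cup\dots\cup\mathfrak M_N$ be a union of nonempty sets, and put $\mathfrak M_J=\bigcup_{j\in J}\mathfrak M_j$ for $J\subset[N]$.*

1. *Suppose that for every $k$-element set $J$ there is $\tau_J>0$ with $\tau_J^{-1}(R_1,R_2)\in CQ(\mathfrak M_J)$. Then*
$$\frac1{\sum_J\tau_J}\left(\binom{N-1}{k-1}R_1,\ \binom{N-2}{k-2}R_2\right)\in CQ(\mathfrak M),\tag{1}$$
*where the second coefficient is zero for $k=1$. In particular,*
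$$(R_1,R_2)\in\bigcap_{|J|=k}CQ(\mathfrak M_J)\quad\Longrightarrow\quad\left(\frac kNR_1,\ \frac{k(k-1)}{N(N-1)}R_2\right)\in CQ(\mathfrak M).\tag{2}$$

2. *There is a set $\mathfrak M$ of $N$ channels such that every $k$ of them admit the pair $(1,1)$, while*
$$CQ(\mathfrak M)=\Big[0,\frac kN\Big]\times\Big[0,\frac{k(k-1)}{N(N-1)}\Big].$$

For $\mathfrak M=\{\mathcal M_1,\dots,\mathcal M_N\}$, the cases $k=1$ and $k=2$ of (1) give
$$\frac1{\mathsf C(\mathfrak M)}\le\sum_s\frac1{\mathsf C(\{\mathcal M_s\})},\qquad\frac1{\mathsf Q(\mathfrak M)}\le\sum_{s<t}\frac1{\mathsf Q(\{\mathcal M_s,\mathcal M_t\})}.\tag{3}$$
Thus the number of channel uses per bit is at most a sum over members, and the number per qubit is at most a sum over pairs. The next theorem removes the finiteness assumption.

**Theorem 3.** *Let $\mathfrak M$ be any compound QMAC and let $D=d_Ad_Bd_C$.*

1. *With a constant $c_D>0$ depending only on $D$,*
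$$\mathsf Q(\mathfrak M)\ge c_D\,\mathsf Q_2(\mathfrak M)^{4D^2+2}.$$

2. *Suppose that $\mathfrak M$ is closed. Then $\mathsf Q(\mathfrak M)>0$ if and only if $\mathsf Q(\{\mathcal M,\mathcal M'\})>0$ for all $\mathcal M,\mathcal M'\in\mathfrak M$. The region $CQ(\mathfrak M)$ has an interior point if and only if, in addition, $\mathsf C(\{\mathcal M\})>0$ for all $\mathcal M\in\mathfrak M$.*

If the receiver has noiseless access to an unknown algebra of observables, the condition on pairs becomes algebraic. The following statement extends the criterion of quantum secret sharing from sets of shares to subalgebras in arbitrary position.

**Corollary 4.** *Let $d_A=1$, and let $\mathfrak M=\{\mathcal M_s\}$ be a closed set of trace-preserving conditional expectations onto unital $*$-subalgebras $\mathcal A_s\subset\mathcal L(\mathcal H_B)$. Then $\mathsf Q(\mathfrak M)>0$ if and only if there are no indices $s,t$, equal or distinct, such that $\mathcal A_s$ commutes with $\mathcal A_t$.*

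The dimension of the example in Theorem 2 grows with $\binom Nk$. In view of Helly's theorem one might expect such growth to be necessary. Our main converse shows that it is not.

**Theorem 5.** *Let $N\ge2$ and $\varepsilon>0$.*

1. *There are $q>0$ and a set $\mathfrak M$ of $N$ channels with $(d_A,d_B,d_C)=(3,2,3)$ such that every $\mathfrak N\subset\mathfrak M$ with at least two members satisfies*
$$q\le\binom{|\mathfrak N|}2\,\mathsf Q(\mathfrak N)\le(1+\varepsilon)q.$$

2. *There are $c>0$ and a set $\mathfrak M$ of $N$ channels with $(d_A,d_B,d_C)=(2,2,3)$ such that every nonempty $\mathfrak N\subset\mathfrak M$ satisfies*
$$c\le|\mathfrak N|\,\mathsf C(\mathfrak N)\le(1+\varepsilon)c.$$

The first set has $\mathsf Q\le(1+\varepsilon)\frac{k(k-1)}{N(N-1)}\mathsf Q_k$ for all $2\le k\le N$ at once. The second has $\mathsf C\le(1+\varepsilon)\frac kN\mathsf C_k$ for all $1\le k\le N$. The quantum factor zero for $k=1$ is attained by the example of the introduction (see Section 4.2). So each factor in (2) is optimal in dimensions at most three.

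Finally, the exponent in Theorem 3 cannot be replaced by an absolute constant.

**Theorem 6.** *Let $r\in\mathbb N$ and $0<\delta\le1$, and put $q=\delta/(2r+2)$. There is a closed set $\mathfrak M$ with $(d_A,d_B,d_C)=(2r+1,2,3)$ such that every member and every pair of members has quantum capacity exactly $q$, while*
$$0<\mathsf Q(\mathfrak M)\le(4\delta)^r\,q=(8r+8)^r\,q^{r+1}.$$

Letting $\delta\to0$ shows that the exponent is at least $(d_A+1)/2$ in these dimensions. Taking $\delta=1/8$ gives pair capacities of order $1/d_A$ and a compound capacity that is exponentially small in $d_A$.

## 4 Erasure patterns and entangled helpers

### 4.1 Coherent information under erasures

Let $\beta$ be a state on $B'B_1\dots B_n$, where the $B_i$ are qubits. For $Y\subset[n]$ put $f(Y)=I_c(B'\rangle B_Y,\beta)$. The second item below is the overlap bound, cf. [12].

**Lemma 7.**

1. *For all $Y,Z\subset[n]$, $f(Y)\le f(Z)+2|Y\setminus Z|$.*
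2. *For all $Y,Y'\subset[n]$, $f(Y)+f(Y')\le2|Y\cap Y'|$.*
3. *Let $Y$ contain each $i$ independently with probability $p_i$, and let $Y'$ do so with probability $p_i'$. Then*
$$\mathbb Ef(Y)+\mathbb Ef(Y')\le2\sum_i(p_i+p_i'-1)_+.$$
*In particular, $\mathbb Ef(Z)\le0$ for a uniformly random set $Z$.*

*Proof.* For $i\notin Y$, the increment $f(Y\cup\{i\})-f(Y)=I(B';B_i|B_Y)$ lies in $[0,2]$. Hence $f(Y)\le f(Y\cup Z)\le f(Z)+2|Y\setminus Z|$.

Weak monotonicity gives $f(Y)+f(Y'\setminus Y)\le0$. Together with the first item, this proves the second.

The left side of the third item depends only on the two marginal laws. We may therefore take independent uniform $\xi_i\in[0,1]$ and put $Y=\{i:\xi_i<p_i\}$ and $Y'=\{i:\xi_i>1-p_i'\}$. Now apply the second item. ∎

### 4.2 Erasures controlled by the classical sender

Let $\mathcal H_B=\mathbb C^2$ and $\mathcal H_C=\mathbb C^2\oplus\mathbb C|e\rangle$. For an effect $E$ on $\mathcal H_A$ define
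$$\mathcal M_E(\alpha\otimes\beta)=\operatorname{tr}(E\alpha)\,\beta+\operatorname{tr}\big((\mathbb 1-E)\alpha\big)\operatorname{tr}(\beta)\,|e\rangle\langle e|.$$
The channel measures the input of $A$ and, depending on the outcome, delivers or erases the qubit of $B$. For a state $\alpha$ on $A^n$ and a state $\beta$ on $B'B^n$, the output of $\mathcal M_E^{\otimes n}$ has
$$I_c(B'\rangle C^n)=\mathbb Ef(Y),\tag{4}$$
where $Y$ is the set of positions with outcome $E$ when $\{E,\mathbb 1-E\}$ is measured on every factor of $\alpha$.

We use two consequences of Theorem 1 for a set of such channels.

* **(L)** If one state $\sigma$ has $\operatorname{tr}\sigma E=(1+q)/2$ for all effects in the set, then $\mathsf Q\ge q$. This follows from (4) with $n=1$ and $\beta=\Phi$.
* **(U)** Fix a probability measure on the set. If the average of (4) under it is at most $nb$ for all $n,\alpha,\beta$, then $\mathsf Q\le b$. Indeed, $I_c(B'\rangle C^nX)$ is the mean of (4) over $\alpha=V(x)$.

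For example, let $E=|0\rangle\langle0|$ and $E'=|1\rangle\langle1|$ on a qubit. Each channel has $\mathsf Q=1$. The two sets of delivered positions can be taken complementary, so Lemma 7 and (U) give $\mathsf Q=0$ for every set containing both channels.

Our other examples use effects that are post-processings of one common measurement.

**Lemma 8.** *Let $0<\delta\le1$. For a projection $\Pi$ on $\mathbb C^d$ put*
$$E_\Pi=\frac{\mathbb 1}2+\frac{\delta\mathbb 1-\Pi}{2(d+1)}.\tag{5}$$
*There is a finite POVM $(G_o)_{o\in\Omega}$, depending only on $d$, such that every $E_\Pi$ equals $\sum_og_\Pi(o)G_o$ for a function $g_\Pi:\Omega\to[0,1]$.*

*Proof.* By Carathéodory's theorem there are finitely many pure states $\phi_o$ and probabilities $w_o$ such that $\sum_ow_o\phi_o^{\otimes2}$ equals the Haar average $(\mathbb 1+\mathrm{SWAP})/(d(d+1))$. Put $G_o=d\,w_o\phi_o$. Taking partial traces gives
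$$\sum_oG_o=\mathbb 1,\qquad\sum_o\operatorname{tr}(\phi_o\Pi)\,G_o=\frac{(\operatorname{tr}\Pi)\mathbb 1+\Pi}{d+1}.$$
Hence
$$g_\Pi(o)=\frac{1-\operatorname{tr}\phi_o\Pi}2+\frac{\delta+\operatorname{tr}\Pi}{2(d+1)}$$
represents $E_\Pi$. Both summands lie in $[0,\frac12]$. ∎

The next lemma bounds (4) in terms of single-system states. What matters for compound channels is that these states do not depend on the effect.

**Lemma 9.** *Let $(G_o)_{o\in\Omega}$ be a finite POVM on $\mathcal H_A$ and let $\alpha\in\mathcal S(\mathcal H_A^{\otimes n})$. There are random states $\sigma_1,\dots,\sigma_n\in\mathcal S(\mathcal H_A)$, whose law depends only on $G$ and $\alpha$, with the following property. For every $E=\sum_og(o)G_o$ with $g:\Omega\to[0,1]$, and every $\beta$, the quantity (4) satisfies*
$$\mathbb Ef(Y)\le\sum_{i=1}^n\mathbb E\,(2\operatorname{tr}\sigma_iE-1)_+.$$

*Proof.* Let $O_1,\dots,O_n$ be the outcomes of $G^{\otimes n}$ on $\alpha$. Let $\sigma_i$ be the state of the $i$th factor conditioned on $O_1,\dots,O_{i-1}$, and put $p_i=\operatorname{tr}\sigma_iE$. Using fresh randomness for each $i$, draw a bit $Y_i$ with mean $g(O_i)$. The set $Y=\{i:Y_i=1\}$ has the law required in (4).

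Again with fresh randomness, define bits $Z_i$ as follows.

* If $p_i\le\frac12$, start from $Y_i$ and change a zero to a one with probability $(\frac12-p_i)/(1-p_i)$.
* If $p_i>\frac12$, start from $Y_i$ and change a one to a zero with probability $(p_i-\frac12)/p_i$.

Condition on all $O_j,Y_j,Z_j$ with $j<i$. These are functions of $O_1,\dots,O_{i-1}$ and independent randomness. Hence $Y_i$ has conditional mean $p_i$, and $Z_i$ has conditional mean $\frac12$. It follows that $Z=\{i:Z_i=1\}$ is uniformly distributed. Moreover,
$$\mathbb E|Y\setminus Z|=\sum_i\mathbb E\,(p_i-\tfrac12)_+.$$
Items 1 and 3 of Lemma 7 complete the proof. ∎

### 4.3 Diluted measurements

Lemma 9 treats one channel at a time. For the sharp constant we must compare two channels, and we need outcomes that are nearly independent given one common random variable. This can be arranged if the measurement is performed only rarely.

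For $L\in\mathbb N$, the *$L$-fold dilution* of a POVM $G$ performs $G$ with probability $1/L$ and otherwise returns a symbol $*$.

**Lemma 10.** *Let $(G_o)_{o\in\Omega}$ be a finite POVM on $\mathcal H$. Let $U^n=(U_1,\dots,U_n)$ be the outcomes of its $L$-fold dilution on the factors of an arbitrary state on $\mathcal H^{\otimes n}$. On a larger probability space there are a finite random variable $T$, and functions $\kappa_i\in[0,1]$ and $\sigma_i\in\mathcal S(\mathcal H)$ of $T$, such that:*

1. *$\mathbb E\kappa_i=1/L$, and $\Pr(U_i=o\,|\,T)=\kappa_i\operatorname{tr}\sigma_iG_o$ for $o\in\Omega$.*
2. *$\sum_iH(U_i|T)-H(U^n|T)\le nL^{-2}\log|\Omega|$.*
3. *There are $U_1',\dots,U_n'$, independent given $T$, such that $U_i'$ and $U_i$ have the same law given $T$ and*
$$\mathbb E\,|\{i:U_i\ne U_i'\}|\le nL^{-3/2}\sqrt{\log|\Omega|}.$$

*Proof.* Let $O^n$ be the outcomes of the undiluted measurement. Choose colours $c_1,\dots,c_n$ and a level $j$ uniformly from $[L]$, independently of each other and of $O^n$. Put
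$$P=\{i:c_i<j\},\qquad K=\{i:c_i=j\},\qquad T=(j,P,O_P).$$
The set $K$ contains each position independently with probability $1/L$, and it is independent of $O^n$. So we may take $U_i=O_i$ for $i\in K$ and $U_i=*$ otherwise.

Given $T$, the events $\{i\in K\}$ are independent of each other and of $O^n$. Their probabilities are $\kappa_i=0$ for $i\in P$ and $\kappa_i=1/(L-j+1)$ for $i\notin P$. For $i\notin P$, let $\sigma_i$ be the state of factor $i$ conditioned on $O_P$. For $i\in P$, choose it arbitrarily. This proves item 1.

For given values of $T$ and $K$, let $\Theta(T,K)$ be the relative entropy of the conditional law of $O_K$ with respect to the product of its marginals. By the independence just noted, the left side of item 2 equals $\mathbb E\,\Theta$. In the following entropies the index sets are held fixed, and the expectation is over those sets:
$$\mathbb E\,\Theta=\mathbb E\Big[\sum_{i\in K}H(O_i|O_P)-H(O_K|O_P)\Big]\le\mathbb E\sum_{i\in K}\Big[H(O_i|O_P)-H(O_i|O_{(P\cup K)\setminus\{i\}})\Big].$$
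The inequality follows from the chain rule, since conditioning reduces entropy. For $1\le a\le L+1$ put
$$h_i(a)=\mathbb E\,H\big(O_i\,\big|\,O_{\{i'\ne i\,:\,c_{i'}<a\}}\big).$$
The event $\{j=c_i=a\}$ has probability $L^{-2}$ and is independent of the other colours. Position $i$ therefore contributes
$$L^{-2}\sum_{a=1}^L\big(h_i(a)-h_i(a+1)\big)\le L^{-2}\log|\Omega|.$$
This proves item 2.

Finally, given $T$ and $K$, use Marton's inequality (Lemma 14) to couple $O_K$ to a sample $U'_K$ from the product of its marginals. Put $U_i'=*$ outside $K$. The marginals do not depend on $K$, so the $U_i'$ are independent given $T$ and have the required laws. By the Cauchy–Schwarz inequality, the expected number of disagreements is at most
$$\mathbb E\sqrt{|K|\,\Theta}\le\sqrt{\mathbb E|K|\cdot\mathbb E\,\Theta}\le\sqrt{\frac nL\cdot\frac{n\log|\Omega|}{L^2}}.\qquad∎$$

## 5 Proofs

### 5.1 Inner bounds to the capacity regions

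A receiver who knows the channel can treat a block whose code was designed for other channels as erased. It suffices to correct one such erasure at a time.

**Proposition 11.** *Let $N\ge2$ and $\mathfrak M=\mathfrak M_1\cup\dots\cup\mathfrak M_N$. Suppose that $\tau_i>0$ and $\tau_i^{-1}(R_1,R_2)\in CQ(\mathfrak M_{[N]\setminus\{i\}})$ for all $i\in[N]$. Then*
$$\frac1{\sum_i\tau_i}\big((N-1)R_1,\ (N-2)R_2\big)\in CQ(\mathfrak M).$$

*Proof.* Let $p$ be a prime divisor of $N$, fix $\delta>0$, and put
$$D_a=p^{\lfloor n(R_a-\delta)_+/\log p\rfloor}\qquad(a=1,2).$$

*Inner codes.* We claim that for each $i$ there are $(\lceil\tau_in\rceil,D_1,D_2)$-codes with performance at least $1-\varepsilon_n$ on $\mathfrak M_{[N]\setminus\{i\}}$, where $\varepsilon_n\to0$.

By hypothesis there are codes of this length whose performance tends to one and whose sizes $M_a$ satisfy $M_a/D_a\to\infty$, unless $D_a=1$. With $b_a=\lfloor M_a/D_a\rfloor$ we have $b_aD_a/M_a\to1$ in either case. Restrict the code to $b_1D_1$ messages and to a subspace of dimension $b_2D_2$. This changes the uniform message distribution and the maximally entangled state by $o(1)$ in trace norm, so the performance still tends to one uniformly.

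The senders now fill the factors of sizes $b_1$ and $b_2$ with a uniformly random symbol and a maximally mixed state. The receiver discards these factors. This proves the claim.

*Outer codes.* Sender $A$ identifies its $D_1^{N-1}$ messages with the words $m=(m_1,\dots,m_N)\in\mathbb Z_{D_1}^N$ of sum zero. Each $m_i$ is uniformly distributed, and any $N-1$ letters determine the word.

For sender $B$, let $\mathsf X$ and $\mathsf Z$ be the shift and clock operators on $\mathbb C^p$. Since $p$ divides $N$, the operators $\mathsf X^{\otimes N}$ and $\mathsf Z^{\otimes N}$ commute. Their common fixed space has dimension $p^{N-2}$. A nontrivial Weyl operator on one factor commutes with at least one of them only up to a nontrivial phase, so its compression to that space vanishes. Hence the erasure of any one factor is correctable [17], and each factor is maximally mixed in every code state.

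Tensor powers of this code encode a system of dimension $D_2^{N-2}$ into $N$ shares of dimension $D_2$. Let $\Psi$ be the encoded maximally entangled state.

*Concatenation.* In block $i$, the senders use the $i$th inner code to send $m_i$ and the $i$th share. By Theorem 1 we may assume that the receiver knows the channel, and hence an index $j$ with $\mathcal M\in\mathfrak M_j$. The receiver discards block $j$ and decodes the others.

For $i\ne j$, let $\Lambda_i$ be the resulting channel from the $i$th letter and share to their estimates. Put $\rho_m=|m\rangle\langle m|\otimes\Psi$. We have $\mathcal M\in\mathfrak M_{[N]\setminus\{i\}}$, the letter $m_i$ is uniform, and $\Psi$ purifies the maximally mixed state of share $i$. Therefore
$$\mathbb E_m\|\Lambda_i(\rho_m)-\rho_m\|_1\le2\sqrt{\varepsilon_n}.$$
The triangle inequality and contractivity of the trace norm give
$$\mathbb E_m\Big\|\Big(\prod_{i\ne j}\Lambda_i\Big)(\rho_m)-\rho_m\Big\|_1\le2N\sqrt{\varepsilon_n}.$$
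Correcting the erasure of position $j$ in both outer codes thus yields a performance tending to one, uniformly on $\mathfrak M$.

The block length is $n\sum_i\tau_i+O(1)$, and intermediate lengths are covered by leaving boundedly many uses idle. Letting $\delta\to0$ proves the proposition. ∎

*Proof of Theorem 2, item 1.* Fix $k$ and use induction on $N\ge k$. For $k=1$, first replace $R_2$ by zero. The case $N=k$ is the hypothesis.

Let $N>k$ and put $\tau_i=\sum_{J\not\ni i}\tau_J$. The induction hypothesis gives
$$\frac1{\tau_i}\left(\binom{N-2}{k-1}R_1,\ \binom{N-3}{k-2}R_2\right)\in CQ(\mathfrak M_{[N]\setminus\{i\}}).$$
Apply Proposition 11. Since $\sum_i\tau_i=(N-k)\sum_J\tau_J$ and
$$\frac{N-1}{N-k}\binom{N-2}{k-1}=\binom{N-1}{k-1},\qquad\frac{N-2}{N-k}\binom{N-3}{k-2}=\binom{N-2}{k-2},$$
we obtain (1). The choice $\tau_J=1$ gives (2). ∎

*Proof of Theorem 3.* Suppose that every pair in $\mathfrak M$ admits $(R_1,R_2)$. Let $\Delta$ be the function of Lemma 13, and choose $0<\eta\le1$ with $\Delta(\eta)<R_2$.

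By Lemma 12 there is an $\eta$-net $\mathcal M_1,\dots,\mathcal M_N\in\mathfrak M$ with $N=\lfloor(6/\eta)^{2D^2}\rfloor$, where repetitions are allowed. Let $\mathfrak M_i$ consist of the members within distance $\eta$ of $\mathcal M_i$. Lemma 13 applies to each union $\mathfrak M_i\cup\mathfrak M_j$. Then (2) with $k=2$ gives
$$\left(\frac2N\big(R_1-\Delta(\eta)\big)_+,\ \frac2{N(N-1)}\big(R_2-\Delta(\eta)\big)\right)\in CQ(\mathfrak M).\tag{6}$$

For item 1, we may assume $q=\mathsf Q_2(\mathfrak M)>0$. We have $q\le\log D$, and $\Delta(\eta)=O(\eta\log(1/\eta))$ as $\eta\to0$. So there is $c>0$, depending only on $D$, such that $\eta=c\,q^{1+1/(4D^2)}$ satisfies $\eta\le1$ and $\Delta(\eta)\le q/2$. Applying (6) to the pair $(0,q)$ yields
$$\mathsf Q(\mathfrak M)\ge\frac q{N^2}\ge\Big(\frac c6\Big)^{4D^2}q^{4D^2+2}.$$

In item 2, the conditions are clearly necessary. By Lemma 13, the function $(\mathcal M,\mathcal M')\mapsto\mathsf Q(\{\mathcal M,\mathcal M'\})$ is continuous. If it is positive on the compact set $\mathfrak M\times\mathfrak M$, then $\mathsf Q_2(\mathfrak M)>0$, and item 1 applies.

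Suppose in addition that every member has $\mathsf C>0$. By (3), so does every pair. Convexity then shows that $\max\{R:(R,R)\in CQ(\{\mathcal M,\mathcal M'\})\}$ is positive for every pair. This function is also continuous by Lemma 13, so it has a positive minimum $R$. Applying (6) to $(R,R)$ gives an achievable pair with two positive coordinates. ∎

### 5.2 Outer bounds to the capacity regions

*Proof of Theorem 2, item 2.* Sender $A$ inputs a bit. Sender $B$ inputs a qubit and the label of a $k$-element set $J\subset[N]$. The channel $\mathcal M_s$ measures the bit and the label, and outputs $s$ and $J$. If $s\in J$, it also outputs the bit and the qubit. Otherwise it erases both.

By always entering the same $J$, the senders achieve $(1,1)$ on $\{\mathcal M_s:s\in J\}$. By (2), the region contains the stated rectangle.

Conversely, consider any input in Theorem 1. The measured labels $J_1,\dots,J_n$ are independent of $X$. Put $Y_s=\{i:s\in J_i\}$. Given the labels, the state of $B'$ and the qubits does not depend on $s$ and is uncorrelated with $X$ and the bits. Let $f$ refer to this conditional state. Then
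$$I(X;C^n,\omega_{\mathcal M_s})\le\mathbb E|Y_s|,\qquad I_c(B'\rangle C^nX,\omega_{\mathcal M_s})=\mathbb Ef(Y_s).$$
Since $\sum_s|Y_s|=kn$, we get $NR_1\le k$. Lemma 7 gives $nR_2\le\mathbb E|Y_s\cap Y_t|$ for $s\ne t$. Since $\sum_{s<t}|Y_s\cap Y_t|=\binom k2n$, we get $\binom N2R_2\le\binom k2$. ∎

In the next proof, a single qutrit of sender $A$ takes the place of the label. It can address any pair among $N$ vectors by being orthogonal to both, but it cannot be nearly orthogonal to three of them.

*Proof of Theorem 5, item 1.* Let $\Pi_s$ be the projection onto the span of $(1,s,s^2)\in\mathbb C^3$, for $s\in[N]$. Any three of these vectors are linearly independent. So there is $0<\delta\le1$ with
$$\Pi_s+\Pi_t+\Pi_u\ge6\delta\,\mathbb 1\qquad\text{for all distinct }s,t,u.$$
Let $E_s=\frac12\mathbb 1+\frac18(\delta\mathbb 1-\Pi_s)$ as in (5). Take $G$ and $g_s=g_{\Pi_s}$ from Lemma 8.

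For any state $\sigma$, at most two indices satisfy $\operatorname{tr}\sigma\Pi_s<2\delta$. Hence at most one term of the following sum is nonzero:
$$\sum_{s<t}\big(\operatorname{tr}\sigma(E_s+E_t)-1\big)_+=\frac18\sum_{s<t}\big(2\delta-\operatorname{tr}\sigma\Pi_s-\operatorname{tr}\sigma\Pi_t\big)_+\le\frac\delta4.\tag{7}$$
For an integer $L$ to be chosen, put
$$\tilde E_s=\Big(1-\frac1L\Big)\frac{\mathbb 1}2+\frac1LE_s,\qquad\mathfrak M=\{\mathcal M_{\tilde E_s}:s\in[N]\},\qquad q=\frac\delta{4L}.$$

Any two projections $\Pi_s,\Pi_t$ have a common kernel vector. By (L), every pair has $\mathsf Q\ge q$. The lower bound in the theorem follows from (3).

For the upper bound, fix $n,\alpha,\beta$ and apply Lemma 10 to $G$ and $\alpha$. Put $g_s(*)=\frac12$ and $\gamma=L^{-3/2}\sqrt{\log|\Omega|}$. With independent uniform $\xi_i\in[0,1]$, define
$$Y_s=\{i:\xi_i<g_s(U_i)\},\qquad Y_s'=\{i:\xi_i<g_s(U_i')\}.$$
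The set $Y_s$ has the law of the delivered positions for $\mathcal M_{\tilde E_s}$. By Lemmas 7 and 10,
$$\mathbb Ef(Y_s)\le\mathbb Ef(Y_s')+2\gamma n.\tag{8}$$

Given $T$, the set $Y_s'$ contains each $i$ independently with probability $\frac12+\kappa_i(\operatorname{tr}\sigma_iE_s-\frac12)$. The function $f$ does not depend on $T$, because the inputs of the two senders are in a product state. Applying item 3 of Lemma 7 conditionally on $T$ gives
$$\mathbb Ef(Y_s')+\mathbb Ef(Y_t')\le2\sum_i\mathbb E\Big[\kappa_i\big(\operatorname{tr}\sigma_i(E_s+E_t)-1\big)_+\Big].$$
The variables $\kappa_i$ and $\sigma_i$ are the same for all $s$ and $t$. Let $J$ be the index set of $\mathfrak N$, and sum over the pairs in $J$. By (7) and $\mathbb E\kappa_i=1/L$,
$$(|J|-1)\sum_{s\in J}\mathbb Ef(Y_s')\le2nq.$$
Together with (8) and (U), this yields
$$\mathsf Q(\mathfrak N)\le\binom{|J|}2^{-1}q+2\gamma.$$
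Neither $\delta$ nor $\Omega$ depends on $L$, so $\gamma/q\to0$ as $L\to\infty$. Choose $L$ with $N(N-1)\gamma\le\varepsilon q$. ∎

*Proof of Theorem 5, item 2.* Now $B$ is the helper. Choose pairwise nonparallel unit vectors $v_1,\dots,v_N\in\mathbb C^2$. The operators $G_s=\frac1N|v_s\rangle\langle v_s|$ and $G_0=\mathbb 1-\sum_sG_s$ form a POVM on $\mathcal H_B$. There is $\lambda_0>0$ with $G_s+G_t\ge2\lambda_0\mathbb 1$ for all distinct $s,t\in[N]$.

Let $0<\eta<1$ and $L\in\mathbb N$. The channel $\mathcal M_s$ measures the qubit of $A$ in the standard basis and obtains a bit $a$. It applies the $L$-fold dilution of $G$ to the qubit of $B$ and obtains $u$. Its classical output is:

* $*$, if $u=*$;
* $1$, if $u=s$;
* otherwise, $1$ with probability $\eta a$ and $0$ with probability $1-\eta a$.

For $0\le\lambda<1$, let $\chi(\lambda)$ be the capacity of the binary channel $W_\lambda(1|a)=\lambda+(1-\lambda)\eta a$. We need three estimates.

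* Since $W_\lambda$ is a degraded version of $W_0$, we have $\chi(\lambda)\le\chi(0)$.
* For a uniform input to $W_0$, the output $1$ has probability $\eta/2$ and reveals the input. Hence $\chi(0)\ge\eta/2$.
* For $\lambda>0$, the capacity is at most the relative entropy of $W_\lambda(\cdot|1)$ with respect to $W_\lambda(\cdot|0)$. Bounding this by the chi-square divergence gives $\chi(\lambda)\le\eta^2(\log e)/\lambda$.

For any state $\sigma$, at most one $s\in[N]$ has $\operatorname{tr}\sigma G_s<\lambda_0$. We can therefore fix $\eta$ so small that
$$\sum_{s=1}^N\chi(\operatorname{tr}\sigma G_s)\le\chi(0)+\frac{N\eta^2\log e}{\lambda_0}\le\Big(1+\frac\varepsilon2\Big)\chi(0)\qquad\text{for all }\sigma.\tag{9}$$
Put $c=\chi(0)/L$. If $B$ always enters a vector orthogonal to $v_s$, then $A$ achieves the rate $c$ on $\mathcal M_s$. The lower bound in the theorem follows from (3).

For the upper bound, consider any input in Theorem 1. Apply Lemma 10 to $G$ and the state of $B^n$. Let $A^n$ denote the measured bits, which are independent of $(U^n,T)$. On channel $s$,
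$$I(X;C^n)\le I(A^n;C^n|T)\le\sum_iI(A_i;C_i|T)+\Big[\sum_iH(C_i|A_iT)-H(C^n|A^nT)\Big].$$
For fixed $A^n$, the outputs $C_i$ arise from the $U_i$ through independent classical channels. The bracket is an average relative entropy between a joint law and the product of its marginals. By data processing and item 2 of Lemma 10, it is at most $nL^{-2}\log(N+1)$.

Item 1 of that lemma gives $I(A_i;C_i|T)\le\mathbb E[\kappa_i\,\chi(\operatorname{tr}\sigma_iG_s)]$. Summing over the members of $\mathfrak N$ and using (9), we obtain
$$|\mathfrak N|\,\mathsf C(\mathfrak N)\le\Big(1+\frac\varepsilon2\Big)c+\frac{N\log(N+1)}{L^2}.$$
For large $L$, the last term is at most $\varepsilon c/2$. ∎

*Proof of Theorem 6.* Let $d=2r+1$. Let $\mathfrak M$ consist of the channels $\mathcal M_{E_\Pi}$, where $E_\Pi$ is given by (5) and $\Pi$ runs through all projections of rank $r$ on $\mathbb C^d$. This set is closed, and
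$$2\operatorname{tr}\sigma E_\Pi-1=\frac{\delta-\operatorname{tr}\sigma\Pi}{2r+2}\le q.$$
Any two such projections have a common kernel vector, so every pair has $\mathsf Q\ge q$ by (L). Every member has $\mathsf Q\le q$ by Lemmas 8 and 9 and (U). Theorem 3 gives $\mathsf Q(\mathfrak M)>0$.

Now average the bound of Lemma 9 over the unitarily invariant measure $d\Pi$. The law of the $\sigma_i$ does not depend on $\Pi$, so (U) gives
$$\mathsf Q(\mathfrak M)\le\frac1{2r+2}\max_\sigma\int(\delta-\operatorname{tr}\sigma\Pi)_+\,d\Pi.$$
By convexity, the maximum is attained at a pure state. For pure $\sigma$, the variable $\operatorname{tr}\sigma\Pi$ has the $\mathrm{Beta}(r,r+1)$ law. This is the law of the $r$th smallest of $2r$ independent uniform variables on $[0,1]$. A union bound gives
$$\Pr(\operatorname{tr}\sigma\Pi\le\delta)\le\binom{2r}r\delta^r\le(4\delta)^r.$$
The integral is therefore at most $\delta(4\delta)^r$, which proves the theorem. ∎

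## 6 Conclusion and Discussion

Channel uncertainty affects the two senders differently. For closed sets, positivity of the quantum rate is decided by pairs. Given that, a positive classical rate needs only a condition on single members. For $N$ members, the worst-case losses are linear in $N$ for the classical sender and quadratic in $N$ for the quantum sender, with the exact constants in (2).

Small dimension does not protect against these losses. A qutrit held by one sender can favour any pair of candidates for the other. In our example, entangling many such qutrits does essentially no better than serving the pairs in turn.

Three questions remain open.

* The bounded-dimension examples for the two factors are different channels. We do not know whether one family of bounded dimension approaches both factors at once.
* For $d_B=2$, $d_C=3$ and odd $d_A\ge3$, the best exponent in Theorem 3 lies between $(d_A+1)/2$ and $144d_A^2+2$. We have not determined its order.
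* Our inner bounds include single-sender compound channels as the case $d_A=1$. Theorems 5 and 6, however, use the independence of the two senders. We do not know whether the single-sender quantum capacity has a Helly number depending only on the dimensions.

## Appendix A. Auxiliary results

**Lemma 12** ([4], Lemma 5.2; see also [1]). *For $0<\eta\le1$, every compound QMAC contains a subset of at most $(6/\eta)^{2(d_Ad_Bd_C)^2}$ channels such that each member is within diamond distance $\eta$ of that subset.*

**Lemma 13.** *Put $\varphi(x)=(1+x)\log(1+x)-x\log x$ and $\Delta(\eta)=2\eta\log d_C+2\varphi(\eta/2)$ for $0<\eta\le1$. Suppose that every member of $\mathfrak N'$ is within diamond distance $\eta$ of a member of $\mathfrak N$. If $(R_1,R_2)\in CQ(\mathfrak N)$ and $R_2>\Delta(\eta)$, then*
$$\big((R_1-\Delta(\eta))_+,\ R_2-\Delta(\eta)\big)\in CQ(\mathfrak N').$$

*Proof.* We use the argument of Leung and Smith [18]. Replace $\mathcal M$ by $\mathcal M'$ in one of the $n$ uses at a time. The two states in each step agree outside one output system and are at most $\eta$ apart in trace norm. Their entropy difference is therefore a difference of conditional entropies of that system. By [19, Lemma 2], it is at most $\eta\log d_C+\varphi(\eta/2)$.

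Each information quantity in Theorem 1 contains two entropies that involve the output. Each thus changes by at most $n\Delta(\eta)$, and Theorem 1 gives the claim. ∎

**Lemma 14** (Marton [20]). *Let $\mu$ be a distribution on $\Omega^m$ whose relative entropy with respect to a product distribution $\nu$ is $\Theta$. Then $\mu$ and $\nu$ have a coupling with expected Hamming distance at most $\sqrt{m\Theta}$.*

## Appendix B. Proof of Corollary 4

The maps $\mathcal M_s$ are unital and self-adjoint for the trace inner product.

Suppose that $\mathcal A_s$ commutes with $\mathcal A_t$. Then $y\otimes z\mapsto\mathcal M_s(y)\mathcal M_t(z)$ defines a unital completely positive map. Its adjoint is a channel with two outputs whose marginals are $\mathcal M_s$ and $\mathcal M_t$. By weak monotonicity, the two coherent informations have a nonpositive sum for every block input. Theorem 1 gives $\mathsf Q(\mathfrak M)=0$.

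Conversely, suppose that no two of the algebras, equal or distinct, commute. By Theorem 3 it suffices to treat a pair $s,t$. We construct two encodings of a qubit. In each case the input is half of a maximally entangled pair, and $(I_s,I_t)$ denotes the coherent informations for the two channels.

*First encoding.* A nonabelian algebra contains matrix units $e_{ab}$ with $a,b\in\{0,1\}$. Choose a unit vector $\zeta_0$ in the range of $e_{00}$ and put $\zeta_1=e_{10}\zeta_0$. The encoding $|a\rangle\mapsto\zeta_a$ is perfectly correctable after the conditional expectation, since the latter fixes all $e_{ab}$. Applying this to $\mathcal A_t$ gives an encoding with $I_t=1$ and $I_s\ge-1$.

*Second encoding.* Now take $e_{ab}$ and $\zeta_a$ for $\mathcal A_s$. The unitaries of $\mathcal A_s$ span it. Hence there are a unitary $u\in\mathcal A_s$, an operator $y\in\mathcal A_t$ and a unit vector $\xi$ with $\langle u\xi,yu\xi\rangle\ne\langle\xi,y\xi\rangle$. Encode into two channel uses by
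$$|0\rangle\mapsto\xi\otimes\zeta_0,\qquad|1\rangle\mapsto u\xi\otimes\zeta_1.$$
This differs from $|a\rangle\mapsto\xi\otimes\zeta_a$ by the unitary $u\otimes e_{11}+\mathbb 1\otimes(\mathbb 1-e_{11})\in\mathcal A_s\otimes\mathcal A_s$. Conjugation by that unitary commutes with $\mathcal M_s^{\otimes2}$, so $I_s=1$.

Under $\mathcal M_t^{\otimes2}$, the two basis states give different expectations of $y\otimes\mathbb 1$. The reference is therefore correlated with the output, and $I_t=I(B';C^2)-1=-1+\theta$ for some $\theta>0$.

Take $m$ copies of the second encoding and $m-1$ copies of the first. Then $I_s\ge1$ and $I_t=m\theta-1$. Both are positive for $m>1/\theta$, so the pair has positive quantum capacity by Theorem 1. ∎
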